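\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rnn}{\RR^{n\times n}}
\newcommand{\bn}{\bar n}
\newcommand{\Pzero}{\mathbf{P}_0}
\newcommand{\Qmat}{\mathbf{Q}}
\newcommand{\Qzero}{\mathbf{Q}_0}
\newcommand{\Rzero}{\mathbf{R}_0}
\newcommand{\Ezero}{\mathbf{E}_0}
\newcommand{\Ezerof}{\mathbf{E}_0^{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\extz}{\operatorname{ext}_{\Qzero}}
\newcommand{\extq}{\operatorname{ext}_{\Qmat}}
\DeclareMathOperator{\supp}{supp}
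\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Principal Submatrices of Fully Semimonotone $\Qzero$-Matrices:\\ The Sharp Order $2n-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stone's conjecture, recently proved by Miri and Effati, says that no matrix outside $\Pzero$ is a principal submatrix of a fully semimonotone $\Qzero$-matrix. We determine how far such exclusion results extend into $\Pzero$. Every $\Pzero$-matrix of order $n$ is a principal submatrix of a fully semimonotone $\Qzero$-matrix of order $2n-1$, and of a fully semimonotone $\Qmat$-matrix of order $2n$. Both orders are best possible for every $n$, as the strictly upper triangular matrix of ones shows. More generally, if the positive entries of a nonnegative matrix define a strict partial order of height $h$, then the least number of rows and columns that must be added is exactly $h-1$ for $\Qzero$ and $h$ for $\Qmat$. The lower bound rests on the sign rule for adjacent principal minors and does not use Stone's conjecture. In contrast, one added row and column are enough for a sufficient matrix, and also for a semimonotone matrix if the larger matrix need only be semimonotone. Examples show that neither a positive determinant nor a positive diagonal prevents linear growth.
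\end{abstract}

\noindent\textbf{Keywords:} Linear complementarity problem, Fully semimonotone matrices, $\Qzero$-matrices, $\Pzero$-matrices, Principal submatrices, Principal pivotal transform

\smallskip
\noindent\textbf{MSC Classification:} 90C33, 15B48, 15A15

\section{Introduction}
\label{sec:intro}

Given $A\in\Rnn$ and $q\in\RR^n$, write
\begin{align*}
F(q,A)&=\{\,z\ge0: Az+q\ge0\,\},\\
S(q,A)&=\{\,z\in F(q,A): z^t(Az+q)=0\,\}
\end{align*}
for the feasible set and the solution set of the \emph{linear complementarity problem} $(q,A)$. The matrix $A$ belongs to $\Qmat$ if all these problems are solvable, and to $\Qzero$ if all the feasible ones are. The class $\Pzero$ of matrices with nonnegative principal minors is contained in the class $\Ezerof$ of \emph{fully semimonotone} matrices of Cottle and Stone \cite{CottleStone1983}. Stone \cite{Stone1981} conjectured that the two classes coincide within $\Qzero$.

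The classes $\Pzero$ and $\Ezerof$ pass to principal submatrices, but $\Qzero$ does not. Work on the conjecture has therefore largely consisted of showing that certain matrices cannot occur inside a matrix of $\Ezerof\cap\Qzero$. Murthy and Parthasarathy \cite{MurthyParthasarathy1995} settled orders up to four. Ghosh \cite{Ghosh2026} proved a sign rule for adjacent principal minors of $\Ezerof$-matrices. He also excluded, in matrices of $\Ezerof\cap\Qzero$ of any order, the minimal negative principal submatrices of orders two and three and two of the three block shapes of order four. Cao \cite{Cao2026} settled orders up to six. A recent preprint of Miri and Effati contains the full statement.

\begin{theorem}[Miri and Effati {\cite[Theorem~4.5]{MiriEffati2026}}]
\label{thm:stone}
$\Ezerof\cap\Qzero\subseteq\Pzero$.
\end{theorem}

This says nothing about submatrices that lie in $\Pzero\setminus\Qzero$, such as the matrix in \cite[Example~4.6]{Ghosh2026}. They cannot be excluded in all orders at once. For $B\in\Pzero$ of order $n$, the artificial matrix
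\begin{equation}
\label{eq:kmny}
\begin{pmatrix}B&I\\-I&0\end{pmatrix}
\end{equation}
used in interior-point methods by Kojima, Megiddo, Noma and Yoshise \cite{KMNY1991} is again in $\Pzero$. It is also in $\Qzero$, because its feasible problems are variational inequalities over boxes. The question is thus \emph{up to which order} a $\Pzero$-matrix can be excluded or, equivalently, whether the doubling in \eqref{eq:kmny} is needed. Aganagi\'c and Cottle \cite{AganagicCottle1979,AganagicCottle1987} characterized the $\Pzero$-matrices that are themselves in $\Qmat$ or in $\Qzero$. We know of no earlier lower bound, growing with $n$, on the number of indices that must be added to the others.

\paragraph{Contributions.}
Let $\extz(B)$ be the least number of indices that must be added to $B$ to obtain a matrix in $\Ezerof\cap\Qzero$, and define $\extq(B)$ in the same way for $\Ezerof\cap\Qmat$.
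\begin{itemize}
\item \emph{The sharp order} (Corollary~\ref{cor:main}). For every $n\ge1$,
\[
\max_{B\in\Pzero\cap\Rnn}\extz(B)=n-1,\qquad \max_{B\in\Pzero\cap\Rnn}\extq(B)=n .
\]
So the order of \eqref{eq:kmny} can always be lowered by one, and in general no further.
\item \emph{An exact formula} (Theorems~\ref{thm:lower} and~\ref{thm:poset}). If $B\ge0$ and its positive entries define a strict partial order of height $h$, then $\extz(B)=h-1$ and $\extq(B)=h$.
\item \emph{Excluded submatrices inside $\Pzero$} (Corollary~\ref{cor:exclude}). Suppose that a matrix in $\Ezerof\cap\Qzero$ of order $m$ has a principal submatrix of order $n$ that is strictly upper triangular and positive above the diagonal. Then $n\le(m+1)/2$.
\item \emph{Where one index is enough} (Proposition~\ref{prop:one}). Sufficient matrices have $\extq\le1$. Every semimonotone matrix of order $n$ lies in a semimonotone $\Qmat$-matrix of order $n+1$. The linear cost is therefore due to \emph{full} semimonotonicity.
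\item \emph{Examples} (Section~\ref{sec:examples}). Two matrices of order $n$ with the same principal minors can have $\extz=0$ and $\extz=n-1$. For $n$ divisible by $3$, there are $\Pzero$-matrices with determinant one, and others with unit diagonal, for which $\extz\ge n/3-1$.
\end{itemize}
None of these proofs depends on Theorem~\ref{thm:stone}.

Section~\ref{sec:prelim} collects definitions and known facts. The lower bound is proved in Section~\ref{sec:lower}, and the matching constructions are in Section~\ref{sec:upper}. Examples and open questions follow in Sections~\ref{sec:examples} and~\ref{sec:discussion}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
\begin{itemize}[leftmargin=2.2cm]
\item[$\bn$] the set $\{1,\dots,n\}$. Complements $\bar\alpha$ are taken in the index set of the matrix at hand.
\item[$A_{\alpha\beta}$] the submatrix on rows $\alpha$ and columns $\beta$. Principal minors are taken on nonempty sets.
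\item[$e_i$, $\one$] a unit vector and the vector of ones. Inequalities are entrywise, and $\supp z=\{i:z_i\ne0\}$.
\item[$T_n$] the matrix of order $n$ with ones above the diagonal and zeros elsewhere.
\end{itemize}

\subsection{Matrix classes and PPTs}

\begin{definition}
Let $A$ be a real square matrix.
\begin{enumerate}[label=(\alph*)]
\item $A\in\Ezero$ (\emph{semimonotone}) if each nonzero $z\ge0$ has an index $k\in\supp z$ with $(Az)_k\ge0$.
\item $A\in\Rzero$ if $S(0,A)=\{0\}$.
\item $A$ is \emph{column sufficient} if $z_k(Az)_k\le0$ for all $k$ implies $z_k(Az)_k=0$ for all $k$. It is \emph{sufficient} if $A$ and $A^t$ are column sufficient \cite{CPV1989}.
\item If $A_{\alpha\alpha}$ is nonsingular, the \emph{principal pivotal transform} (PPT) $A^\alpha$ is the matrix determined by
\begin{equation}
\label{eq:ppt}
w=Az\iff (z_\alpha,w_{\bar\alpha})=A^\alpha(w_\alpha,z_{\bar\alpha}).
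\end{equation}
Thus $(A^\alpha)_{\alpha\alpha}=(A_{\alpha\alpha})^{-1}$, and we set $A^\emptyset=A$. We write $A\in\Ezerof$ if all PPTs of $A$ are semimonotone.
\end{enumerate}
\end{definition}

\begin{definition}[Extensions]
An \emph{extension} of $B\in\Rnn$ is a square matrix $A$ with $A_{\bn\bn}=B$. Its indices larger than $n$ are the \emph{added indices}. The number $\extz(B)$ is the least number of added indices of an extension in $\Ezerof\cap\Qzero$, and is $\infty$ if there is none. The number $\extq(B)$ is defined likewise with $\Qmat$ in place of $\Qzero$.
\end{definition}

All the classes considered are invariant under principal rearrangement, so it is no restriction to place $B$ in the leading position.

\begin{definition}[Poset matrices]
A matrix $B\ge0$ of order $n$ is a \emph{poset matrix} if the relation
\[
i\prec j\iff b_{ij}>0
\]
on $\bn$ is irreflexive and transitive. Its \emph{height} is the largest $h$ for which there is a chain $i_1\prec\dots\prec i_h$.
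\end{definition}

A poset matrix has a strictly triangular principal rearrangement, so it lies in $\Pzero$. Its height is its index of nilpotency. The matrix $T_n$ is a poset matrix of height $n$.

The next two lemmas are known.

\begin{lemma}[Standard facts; see \cite{CPS1992}]
\label{lem:facts}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $A\in\Pzero$ if and only if each real $z\ne0$ has an index $k\in\supp z$ with $z_k(Az)_k\ge0$ \cite{FiedlerPtak1966}.
\item $\Pzero\subseteq\Ezerof\subseteq\Ezero$, and these three classes pass to principal submatrices. The classes $\Pzero$, $\Ezerof$ and $\Qzero$ are invariant under PPTs.
\item $\Ezero\cap\Rzero\subseteq\Qmat$ \cite{Karamardian1972,Pang1979}.
\end{enumerate}
\end{lemma}

\begin{lemma}[Sign adjacency, {\cite[Theorem~3.1]{Ghosh2026}}]
\label{lem:adjacent}
If $A\in\Ezerof$ and $\beta'=\beta\cup\{l\}$ with $l\notin\beta$, then $\det A_{\beta\beta}\cdot\det A_{\beta'\beta'}\ge0$.
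\end{lemma}
\begin{proof}
If $\det A_{\beta\beta}\ne0$, then $\det A_{\beta'\beta'}/\det A_{\beta\beta}$ is the $(l,l)$ entry of $A^\beta$. A semimonotone matrix has nonnegative diagonal.
\end{proof}

\section{Return paths and the lower bound}
\label{sec:lower}

The argument has two steps. First, in a matrix of $\Ezerof\cap\Qzero$, each row with a positive entry lies on a cycle of a rigid form. Second, if that row belongs to a poset submatrix, the cycle singles out an added column, and comparable rows single out different columns.

\begin{definition}[Return path]
A \emph{return path} of $A$ at $i$ is a sequence of distinct indices $i=k_0,k_1,\dots,k_r$, with $r\ge0$, such that
\begin{enumerate}[label=(R\arabic*)]
\item for $1\le s\le r$, we have $a_{k_sk_{s-1}}<0$, and $a_{k_sk_u}=0$ whenever $u<s-1$;
\item $a_{ik_r}>0$, and $a_{ik_u}=0$ whenever $u<r$.
\end{enumerate}
\end{definition}

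Put $\gamma=\{k_0,\dots,k_r\}$. List the rows of $A_{\gamma\gamma}$ as $k_1,\dots,k_r,k_0$ and its columns as $k_0,\dots,k_r$. The two conditions say that the resulting matrix is upper triangular, with $r$ negative diagonal entries followed by a positive one. In particular $A_{\gamma\gamma}$ is nonsingular.

\begin{lemma}[Existence of return paths]
\label{lem:path}
Let $A\in\Ezerof\cap\Qzero$. If row $i$ of $A$ has a positive entry, then $A$ has a return path at $i$.
\end{lemma}
\begin{proof}
Call $z\ge0$ \emph{admissible} if
\[
(Az)_i>0\quad\text{and}\quad (Az)_k<0\ \text{ for all } k\in\supp z\setminus\{i\}.
\]
Choose $j$ with $a_{ij}>0$. Set $q_i=-1$ and $q_k=t>0$ for $k\ne i$. For large $t$ we have $e_j/a_{ij}\in F(q,A)$, so $(q,A)$ has a solution. Every solution is admissible.

Take an admissible $z$ whose support $\gamma$ is minimal under inclusion. Since $z\ne0$ and $A\in\Ezero$, we have $i\in\gamma$. Let $C=A_{\gamma\gamma}$, and let $\widetilde C$ be $C$ with row $i$ negated. Then $z_\gamma>0$ and $\widetilde Cz_\gamma<0$. We claim that
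\begin{equation}
\label{eq:monotone}
\widetilde Cx\le0\ \Longrightarrow\ x\ge0 .
\end{equation}
Suppose that $\widetilde Cx\le0$ and that $x$ has a negative entry. Let $\lambda>0$ be the largest number with $z_\gamma+\lambda x\ge0$. Then $\widetilde C(z_\gamma+\lambda x)<0$. Padded with zeros, $z_\gamma+\lambda x$ is an admissible vector with smaller support, a contradiction.

Applying \eqref{eq:monotone} to $\pm x$ for a null vector $x$ shows that $\widetilde C$ is nonsingular. Applying it to the columns of $-\widetilde C^{-1}$ gives $\widetilde C^{-1}\le0$. Hence column $i$ of $N=C^{-1}$ is nonnegative, and all its other columns are nonpositive. Moreover $N\in\Ezero$, because $N$ is a principal submatrix of $A^\gamma$.

Let $\beta\subseteq\gamma\setminus\{i\}$ be nonempty. Then $N_{\beta\beta}$ is nonpositive and semimonotone, so testing it on $\one$ shows that it has a zero row. Removing such rows one at a time, we can list $\gamma\setminus\{i\}$ as $k_1,\dots,k_r$ in such a way that
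\[
N_{k_sk_u}=0\qquad(1\le u\le s\le r).
\]
Put $k_0=i$. With rows $k_0,\dots,k_r$ and columns $k_1,\dots,k_r,k_0$, the matrix $N$ is upper triangular. Its diagonal entries are nonzero, so the first $r$ are negative and the last is positive. The inverse of this triangular matrix is $C$ with rows $k_1,\dots,k_r,k_0$ and columns $k_0,\dots,k_r$. It is upper triangular with the same diagonal signs, which is (R1) and (R2).
\end{proof}

\begin{remark}[Relation to earlier work]
When $a_{ii}=0$, the first step of a return path is a negative entry in column $i$. Such an entry was found for $\Ezero\cap\Qzero$ in \cite[Theorem~2.9]{MurthyParthasarathy1995}. A chain condition for $\Qzero$-matrices is the subject of Biswas and Murthy \cite{BiswasMurthy1997}. We have not compared its statement with ours and claim no priority for Lemma~\ref{lem:path}. Right-hand sides with all but a few entries large also appear in \cite{Ghosh2026,Cao2026}, and \eqref{eq:monotone} is the usual argument for almost semimonotone matrices; see \cite{TsatsomerosWendler2019}. The zeros in (R1) and (R2) are what we need below.
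\end{remark}

\begin{lemma}[Exit columns]
\label{lem:exit}
Let $A\in\Ezerof$ be an extension of a poset matrix $B$ of order $n$, and suppose that $A$ has a return path at $i\in\bn$. Then there is an added index $k$ with the following properties, where $j$ and $l$ range over $\bn$:
\begin{enumerate}[label=(\alph*)]
\item $a_{jk}\ne0$ for some $j\succeq i$;
\item $a_{ik}\ge0$;
\item $a_{jk}\le0$ for all $j\succ i$;
\item $a_{jk}=0$ whenever $i\prec l\prec j$ for some $l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k_0,\dots,k_r$ be the path, and put $\gamma=\{k_0,\dots,k_r\}$ and $U=\{j\in\bn:j\succeq i\}$. Column $k_0=i$ vanishes on the rows $U$, whereas column $k_r$ does not, by (R2). Let $s$ be least such that column $k_s$ has a nonzero entry in the rows $U$, and put $k=k_s$. Then $1\le s\le r$ and
\begin{equation}
\label{eq:first}
a_{jk_u}=0\qquad(j\in U,\ 0\le u<s).
\end{equation}
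Property (a) holds by the choice of $s$, and (b) follows from (R2).

By (R1) and \eqref{eq:first}, none of $k_1,\dots,k_s$ lies in $U$. If $k$ were in $\bn$, then (a) would give $j\prec k$ for some $j\in U$, and transitivity would put $k$ in $U$. So $k$ is an added index.

\smallskip\noindent\emph{Proof of (d).} Let $i\prec l\prec j$. Put
\[
\beta=\{k_1,\dots,k_s,i,j\},\qquad \beta'=\beta\cup\{l\},\qquad p=\prod_{u=1}^{s}(-a_{k_uk_{u-1}})>0 .
\]
List the rows of $A_{\beta\beta}$ as $k_1,\dots,k_s,i,j$ and its columns as $k_0,\dots,k_{s-1},j,k$. The result is upper triangular, by (R1), \eqref{eq:first} and $b_{jj}=0$. The permutation sending each row to the column in the same position is a cycle of length $s+2$. Hence
\[
\det A_{\beta\beta}=(-1)^{s+1}(-1)^s\,p\,b_{ij}a_{jk}=-p\,b_{ij}a_{jk}.
\]
Similarly, $A_{\beta'\beta'}$ is upper triangular with rows $k_1,\dots,k_s,i,l,j$ and columns $k_0,\dots,k_{s-1},l,j,k$, since $b_{ll}=b_{jl}=b_{jj}=0$. The cycle now has length $s+3$, so
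\[
\det A_{\beta'\beta'}=p\,b_{il}b_{lj}a_{jk}.
\]
The entries $b_{ij},b_{il},b_{lj}$ are positive. Lemma~\ref{lem:adjacent} therefore forces $a_{jk}=0$.

\smallskip\noindent\emph{Proof of (c).} Suppose that $j\succ i$ and $a_{jk}>0$. Then $j\notin\gamma$. Indeed, $j$ is none of $k_0,\dots,k_s$, and (R1) gives $a_{k_uk}\le0$ for $u>s$. For $\varepsilon>0$ define $z$ by
\[
z_{k_u}=\varepsilon^{2u}\quad(0\le u\le r),\qquad z_j=-\varepsilon^{2r-1},
\]
with all other entries zero, and let $w=Az$. From (R1), (R2), \eqref{eq:first} and $b_{jj}=0$ we get
\begin{align*}
w_{k_u}&=a_{k_uk_{u-1}}\varepsilon^{2u-2}+O(\varepsilon^{2u-1})\qquad(1\le u\le r),\\
w_i&=-b_{ij}\varepsilon^{2r-1}+a_{ik_r}\varepsilon^{2r},\\
w_j&=a_{jk}\varepsilon^{2s}+O(\varepsilon^{2s+2}).
\end{align*}
For small $\varepsilon$, then, $w_\gamma<0<z_\gamma$ and $z_j<0<w_j$. The vector $x=-(w_\gamma,z_{\bar\gamma})$ is nonnegative and has support $\gamma\cup\{j\}$. By \eqref{eq:ppt}, $A^\gamma x=-(z_\gamma,w_{\bar\gamma})$, which is negative on that support. This contradicts $A^\gamma\in\Ezero$.
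\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $B$ be a poset matrix of height $h$. Then $\extz(B)\ge h-1$ and $\extq(B)\ge h$.
\end{theorem}
\begin{proof}
Let $A\in\Ezerof\cap\Qzero$ be an extension of $B$, and fix a chain $i_1\prec\dots\prec i_h$. Each of the rows $i_1,\dots,i_{h-1}$ has a positive entry. If $A\in\Qmat$, then so does row $i_h$, because $F(-\one,A)\ne\emptyset$. To each of these rows $i$, Lemmas~\ref{lem:path} and~\ref{lem:exit} assign an added index $k(i)$. It remains to show that these indices are distinct.

Suppose that $i\prec i'$ and $k(i)=k(i')=k$. By (a) for $i'$, there is $j\succeq i'$ with $a_{jk}\ne0$. Property (d) for $i$ rules out $j\succ i'$, so $j=i'$. Now (b) for $i'$ gives $a_{i'k}>0$, while (c) for $i$ gives $a_{i'k}\le0$. This is a contradiction.
\end{proof}

\begin{corollary}
\label{cor:exclude}
Let $A\in\Ezerof\cap\Qzero$ have order $m$. Suppose that some PPT of $A$ has a principal submatrix of order $n$ that is strictly upper triangular and positive above the diagonal. Then $m\ge2n-1$.
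\end{corollary}
\begin{proof}
The PPT lies in $\Ezerof\cap\Qzero$, and the submatrix is a poset matrix of height $n$.
\end{proof}

\begin{remark}
Cao \cite[Theorem~1.2 and Lemma~3.1]{Cao2026} also uses determinants consisting of a single cycle to force zeros in a border, and then counts border entries. There the submatrix is a signed cycle with negative determinant, and the count shows that at least three further indices are present. Strictly triangular principal submatrices enter \cite[Lemma~3.1]{MiriEffati2026} as well, under the hypothesis that the first of the corresponding columns of $A$ is nonnegative.
\end{remark}

\section{Extensions of optimal order}
\label{sec:upper}

All extensions constructed in this section are $\Pzero$-matrices, except the one in Proposition~\ref{prop:one}(a). They are therefore fully semimonotone.

\begin{lemma}[Zero rows]
\label{lem:zero}
Let $\zeta\subsetneq\bn$ be a set of zero rows of $B\in\Rnn$. If $B_{\bar\zeta\bar\zeta}$ has an extension in $\Pzero\cap\Qmat$ with $k$ added indices, then $B$ has an extension in $\Pzero\cap\Qzero$ with $k$ added indices.
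\end{lemma}
\begin{proof}
Let $A'$ be the given extension. Adjoin the indices $\zeta$ to it, with zero rows and with the columns of $B$ padded by zeros, and call the result $A$. Each principal minor of $A$ is zero or is a principal minor of $A'$, so $A\in\Pzero$. If $(q,A)$ is feasible, then $q_\zeta\ge0$. A solution of the problem formed by $A'$ and the remaining entries of $q$, completed by $z_\zeta=0$, then solves $(q,A)$.
\end{proof}

\begin{lemma}[Nonnegative borders]
\label{lem:border}
Let $B\in\Ezero$, and let $G\ge0$ have no zero row. Then
\[
A(B,G)=\begin{pmatrix}B&G\\-G^t&I\end{pmatrix}\in\Ezero\cap\Qmat .
\]
\end{lemma}
\begin{proof}
For $(z,y)\ge0$ write $w=Bz+Gy$ and $v=y-G^tz$. If $z\ne0$, there is $k$ with $z_k>0$ and $(Bz)_k\ge0$, and then $w_k\ge0$. If $z=0$, then $v=y$. Thus $A(B,G)\in\Ezero$.

Now let $(z,y)\in S(0,A(B,G))$. If $v_s>0$, then $y_s=0$ and so $v_s=-(G^tz)_s\le0$, which is absurd. Hence $y=G^tz$. If $z\ne0$, the index $k$ above has $w_k\ge(GG^t)_{kk}z_k>0$, against complementarity. So $z=0$ and $y=0$, and Lemma~\ref{lem:facts}(iii) applies.
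\end{proof}

\begin{theorem}[Poset matrices]
\label{thm:poset}
If $B$ is a poset matrix of height $h$, then $\extz(B)=h-1$ and $\extq(B)=h$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower}, only the upper bounds are needed. Let $\ell(i)\in\{1,\dots,h\}$ be the largest size of a chain with least element $i$. Then $b_{ij}>0$ implies $\ell(i)>\ell(j)$. Let $G$ be the $n\times h$ matrix whose $i$th row is $e_{\ell(i)}^t$. By Lemma~\ref{lem:border}, $A(B,G)\in\Qmat$.

Group the indices $i$ having $\ell(i)=s$ with the $s$th added index, and list the groups by decreasing $s$. This makes $A(B,G)$ block upper triangular, with diagonal blocks
\[
\begin{pmatrix}0&\one\\-\one^t&1\end{pmatrix}.
\]
These blocks have nonnegative quadratic forms, so they lie in $\Pzero$ by Lemma~\ref{lem:facts}(i). Hence $A(B,G)\in\Pzero$ and $\extq(B)\le h$.

If $h=1$, then $B=0\in\Pzero\cap\Qzero$. If $h\ge2$, the indices with $\ell(i)=1$ are zero rows, and deleting them leaves a poset matrix of height $h-1$. Lemma~\ref{lem:zero} gives $\extz(B)\le h-1$.
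\end{proof}

For an arbitrary $\Pzero$-matrix we use a different border. It turns the complementarity conditions of the homogeneous problem into linear equations, and this allows one index to be left without a partner.

\begin{theorem}[General upper bound]
\label{thm:upper}
Let $B\in\Pzero$ have order $n$.
\begin{enumerate}[label=(\alph*)]
\item $B$ has an extension of order $2n$ in $\Pzero\cap\Qmat$.
\item If $B$ has a nonzero principal minor, then it has an extension of order $2n-1$ in $\Pzero\cap\Qmat$.
\item In every case, $B$ has an extension of order $2n-1$ in $\Pzero\cap\Qzero$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\sigma\subseteq\bn$, let $E$ be the matrix with columns $e_j$, $j\in\sigma$, and put
\[
A=\begin{pmatrix}B&(I-B)E\\-E^t(I+B)&E^t(I+B)E\end{pmatrix}.
\]
Given $z\in\RR^n$ and $y\in\RR^\sigma$, write $(w,v)=A(z,y)$ and $x=z-Ey$. Then
\[
w=Bx+Ey,\qquad v=-E^t(I+B)x .
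\]
For $j\notin\sigma$ we have $z_j=x_j$ and $w_j=(Bx)_j$. For $j\in\sigma$, substitution gives
\begin{align}
z_jw_j+y_jv_j&=x_j(Bx)_j+y_j^2,\label{eq:id1}\\
z_j+w_j+v_j&=2y_j.\label{eq:id2}
\end{align}

\smallskip\noindent\emph{The matrix $A$ is in $\Pzero$.} Otherwise, by Lemma~\ref{lem:facts}(i), there is $(z,y)\ne0$ each of whose nonzero entries has a negative product with the corresponding entry of $(w,v)$. Let $\tau$ be the nonempty set of $j\in\bn$ such that $z_j\ne0$, or $j\in\sigma$ and $y_j\ne0$. Then $x$ vanishes outside $\tau$. On $\tau$ we have $x_j(Bx)_j<0$: this is immediate for $j\notin\sigma$, and follows from \eqref{eq:id1} for $j\in\sigma$. This contradicts $B\in\Pzero$.

\smallskip\noindent\emph{The homogeneous problem.} Let $(z,y)\in S(0,A)$. If $v_j>0$, then $y_j=0$, which is impossible by \eqref{eq:id2}. Hence $v=0$, that is,
\begin{equation}
\label{eq:linear}
\bigl((I+B)x\bigr)_\sigma=0 .
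\end{equation}
If $x=0$, then $z=w=Ey$, and $z^tw=0$ forces $(z,y)=0$. By Lemma~\ref{lem:facts}(iii), it is therefore enough to show $x=0$ in order to conclude that $A\in\Qmat$.

(a) Take $\sigma=\bn$. The matrix $I+B$ is nonsingular, since its determinant is $1$ plus the sum of the principal minors of $B$. So \eqref{eq:linear} gives $x=0$.

(b) Choose $i$ in an index set with nonzero principal minor, and take $\sigma=\bn\setminus\{i\}$. If $n=1$, then $A=B>0$ and there is nothing to prove. Otherwise put $M=B+EE^t$. Expanding along the diagonal,
\[
\det M=\sum_{\alpha\ni i}\det B_{\alpha\alpha}>0,\qquad \det M_{\sigma\sigma}=\det(I+B_{\sigma\sigma})>0 .
\]
By \eqref{eq:linear}, $Mx=w_ie_i$. Cramer's rule gives $z_i=x_i=w_i\det M_{\sigma\sigma}/\det M$. As $z_iw_i=0$, we obtain $w_i=0$ and hence $x=0$.

(c) By (b), we may assume that all principal minors of $B$ vanish. Then $B$ has a zero row. Otherwise its digraph would contain a directed cycle, possibly a loop. A shortest cycle has no chords, so it would carry a nonsingular principal submatrix. If $n=1$, then $B=0\in\Pzero\cap\Qzero$. If $n\ge2$, delete the index of a zero row, apply (a) to the remaining matrix, and use Lemma~\ref{lem:zero}.
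\end{proof}

\begin{corollary}[The sharp order]
\label{cor:main}
For every $n\ge1$ and every $B\in\Pzero$ of order $n$,
\[
\extz(B)\le n-1\qquad\text{and}\qquad\extq(B)\le n .
\]
Equality holds in both for $B=T_n$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

Together with Theorem~\ref{thm:stone}, this gives a dichotomy. A matrix of order $n$ occurs as a principal submatrix in $\Ezerof\cap\Qzero$ either in no order at all or already in order $2n-1$, and $2n-1$ cannot be lowered.

\begin{proposition}[One added index]
\label{prop:one}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every $B\in\Ezero$ has an extension in $\Ezero\cap\Qmat$ with one added index.
\item Every sufficient matrix $B$ has an extension in $\Pzero\cap\Qmat$ with one added index.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $G=\one$ in Lemma~\ref{lem:border}.

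(b) Principal submatrices of $B$ are sufficient, and $B\in\Pzero$ by Lemma~\ref{lem:facts}(i). Let $g=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^t$ with $\varepsilon>0$. By Lemma~\ref{lem:border}, it is enough to show that $A(B,g)\in\Pzero$ for small $\varepsilon$. Let $\alpha\subseteq\bn$ be nonempty and put $C=B_{\alpha\alpha}$. The principal minor of $A(B,g)$ on $\alpha\cup\{n+1\}$ is
\[
\det(C+g_\alpha g_\alpha^t)=\det C+g_\alpha^t\adj(C)\,g_\alpha .
\]
If $\det C>0$, this is positive for small $\varepsilon$. If $C$ has nullity at least two, it is zero.

If $C$ has nullity one, write $\adj C=uv^t$, where $u,v\ne0$ and $Cu=C^tv=0$. The diagonal entries $u_jv_j$ of $\adj C$ are nonnegative. Suppose that $u_j\ne0=v_j$. Then $Cx=e_j$ has a solution, and by adding a multiple of $u$ we can arrange $x_j<0$. This contradicts column sufficiency. The same argument applies to $C^t$, so $u$ and $v$ have the same support and the same signs. For small $\varepsilon$, both $g_\alpha^tu$ and $g_\alpha^tv$ have the sign of the first nonzero entry of $u$. Their product is therefore positive.
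\end{proof}

\section{Examples}
\label{sec:examples}

\begin{example}[Equal minors, opposite extremes]
All principal minors of $T_n$ and of $-T_n$ vanish. A feasible problem $(q,-T_n)$ has $q\ge0$ and is solved by $z=0$. Thus
\[
\extz(-T_n)=0,\qquad \extz(T_n)=n-1 .
\]
Ghosh \cite[Example~4.6]{Ghosh2026} observed that the sign of the determinant does not detect $\Qzero$. Here the full list of principal minors fails to distinguish the smallest possible value of $\extz$ from the largest. The example also shows that nonnegativity cannot be dropped from Theorem~\ref{thm:poset}.
\end{example}

\begin{example}[Transitivity is needed]
Let
\[
B=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad G=\begin{pmatrix}1&0\\0&1\\1&0\end{pmatrix}.
\]
Taking Schur complements, each principal minor of $A(B,G)$ either equals $1$ or is a principal minor of
\[
\begin{pmatrix}a&1&a\\0&b&1\\a&0&a\end{pmatrix}\qquad\text{for some }a,b\in\{0,1\}.
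\]
These minors are $a$, $b$, $a$, $ab$, $0$, $ab$ and $a$, so $A(B,G)\in\Pzero$. By Lemma~\ref{lem:border}, $\extq(B)\le2$, although $B$ is nonnegative with index of nilpotency $3$.
\end{example}

\begin{example}[Positive determinant or positive diagonal]
\label{ex:det}
Let $n=3p$. Let $G$ be the $2p\times p$ matrix whose $s$th column is $e_{2s-1}-e_{2s}$, and put
\[
B=\begin{pmatrix}T_{2p}&G\\-G^t&I\end{pmatrix}.
\]
Grouping the indices $2s-1$, $2s$, $2p+s$ makes $B$ block upper triangular, with diagonal blocks
\[
\begin{pmatrix}0&1&1\\0&0&-1\\-1&1&1\end{pmatrix}.
\]
The principal minors of this block are $0,0,1$ in order one, $0,1,1$ in order two, and $1$ in order three. Hence $B\in\Pzero$ and $\det B=1$. By Corollary~\ref{cor:exclude}, every extension of $B$ in $\Ezerof\cap\Qzero$ has order at least $4p-1$. So $\extz(B)\ge n/3-1$.

Now let $\alpha$ be the set of the last $p$ indices. The diagonal blocks of $B^\alpha\in\Pzero$ are $T_{2p}+GG^t$ and $I$, so $B^\alpha$ has unit diagonal. If $A$ is an extension of $B^\alpha$, then $A^\alpha$ is an extension of $B$. Corollary~\ref{cor:exclude} therefore gives $\extz(B^\alpha)\ge n/3-1$ as well.
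\end{example}

\section{Discussion}
\label{sec:discussion}

Exclusion theorems that hold in every order, like those of \cite[Section~5]{Ghosh2026}, can reach no further than the complement of $\Pzero$. Exclusion theorems that take the order into account do reach into $\Pzero$, and Corollary~\ref{cor:main} shows exactly where they stop. A $\Pzero$-matrix of order $n$ can be excluded from all matrices of $\Ezerof\cap\Qzero$ up to order $2n-2$, but never from those of order $2n-1$.

The extremal matrices also show how badly $\Qzero$ fails to be inherited within $\Ezerof$. Let $A\in\Pzero\cap\Qzero$ be an extension of $T_n$ of order $2n-1$. By Theorem~\ref{thm:lower}, none of the $2^{n-1}-1$ proper principal submatrices of $A$ that contain $T_n$ is in $\Qzero$. Arguments that delete one index at a time, such as those raised at the end of \cite{Ghosh2026}, thus cannot in general stay within $\Qzero$ on the way down to a prescribed submatrix.

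We leave two questions open. For poset matrices, Theorem~\ref{thm:poset} gives $\extz(B)=h-1\le\rank B$. \emph{Does $\extz(B)\le\rank B$ hold for every $\Pzero$-matrix?} For $n$ divisible by $3$, the largest value of $\extz$ on nonsingular $\Pzero$-matrices of order $n$ lies between $n/3-1$ and $n-1$, by Example~\ref{ex:det} and Theorem~\ref{thm:upper}. \emph{What is its exact value?}

\end{document}
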